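# Universal Polynomial Distance Kernels on Closed Riemannian Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal kernels on a compact metric space can be obtained by applying an infinite power series to the inner product of distance features. We ask whether this series can be stopped after finitely many terms with no loss of universality. This fails on general compact metric spaces, and the number of terms required is unbounded even among metric graphs. We prove that on every closed Riemannian manifold of dimension $n$, the polynomial kernel of degree $2n$ is universal, whatever the curvature, the topology or the cut locus. Equivalently, a measure on the manifold is determined by the mixed moments of order at most $2n$ of its distances to fixed points.

## 1 Introduction

### 1.1 Distance Features and Related Works

Describing a point by its distances to reference points is a classical way of learning on a metric space [DRT98, HBS05]. Building on [CS10], Tanguy [Tan25] turns this description into explicit universal kernels. Given a compact metric space $(\mathcal X,d)$, a dense sequence $(x_i)$ and $q>1$, he considers
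$$\varphi(x):=\big(c_\varphi\,q^{-i}d(x,x_i)\big)_{i\in\mathbb N}\in\ell^2,\qquad k(x,x'):=\sum_{j\ge0}a_j\langle\varphi(x),\varphi(x')\rangle^j,$$
where $c_\varphi>0$ is a normalisation and all $a_j$ are positive. This formula contains two infinite sums. Truncating the sequence $\varphi(x)$ is studied in [Tan25], and yields approximate universality. We study the other truncation, that of the power series.

On a compact subset of $\mathbb R^n$ with infinitely many points, a polynomial kernel in the coordinates is never universal, since it has finite rank. Distance features span an infinite-dimensional space, so this obstruction disappears. However, the usual proofs of universality rest on the Stone–Weierstrass theorem and need products of unbounded length. The landmark kernels of [NAR26] likewise draw their universality from a Gaussian outer function.

The closest earlier results concern degree one, where universality means that a probability measure $\mu$ is determined by $z\mapsto\int d(x,z)\,d\mu(x)$. Lyons [Lyo13, Lyo14] relates this property to strong negative type, which holds in Euclidean, separable Hilbert and real hyperbolic spaces. It holds on open hemispheres and fails on spheres [Lyo20]. The associated integral operator is studied in [MOS19]. On compact symmetric and homogeneous spaces, universal invariant kernels are characterised by harmonic analysis in [SDSM26]. To our knowledge, no finite degree was known to suffice on a general closed manifold, even a degree depending on the metric.

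### 1.2 Elements of RKHS Theory and of Riemannian Geometry

A continuous kernel on $\mathcal X$ is *universal* if its Reproducing Kernel Hilbert Space (RKHS) is dense in $(\mathcal C(\mathcal X),\|\cdot\|_\infty)$. Measures on $\mathcal X$ are finite, signed and Borel. We write $\mu\perp\mathcal F$ if $\int f\,d\mu=0$ for all $f\in\mathcal F$, and we set $d_z:=d(\cdot,z)$.

**Definition 1.** For $a_0,\dots,a_m>0$, the *polynomial distance kernel* of degree $m$ is
$$k_m(x,x'):=\sum_{j=0}^m a_j\langle\varphi(x),\varphi(x')\rangle^j .$$
We denote by $\mathcal P_m\subset\mathcal C(\mathcal X)$ the closed linear span of the products $d_{z_1}\cdots d_{z_j}$, with $0\le j\le m$ and $z_1,\dots,z_j\in\mathcal X$.

We have $1\in\mathcal P_m$ and $\mathcal P_m\mathcal P_{m'}\subset\mathcal P_{m+m'}$. Since $\mathcal P_m$ is closed, it contains the integral of any continuous $\mathcal P_m$-valued map over a compact set.

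Throughout, $(M,g)$ is a *closed* manifold (smooth, compact, connected, without boundary) of dimension $n\ge1$, with geodesic distance $d$. For $x\ne y$, let $A_y(x)\subset T_yM$ be the compact set of unit initial velocities of minimising geodesics from $y$ to $x$. We use the following classical facts, for which we refer to [Sak96, MMU14].

- **(G1)** The set $\mathrm{Cut}:=\{(x,y):x\in\mathrm{Cut}(y)\}$ is closed, symmetric and disjoint from the diagonal. The function $d^2$ is smooth outside it, and $|\nabla d_x|=1$ outside $\mathrm{Cut}(x)\cup\{x\}$.
- **(G2)** If $\xi\in A_y(x)$, then $d_x$ is touched from above at $y$ by a smooth function with gradient $-\xi$. Moreover, for $v\in T_yM$,
$$\lim_{r\downarrow0}\frac{d_x(y)-d_x(\exp_y rv)}{r}=\max_{\xi\in A_y(x)}\langle\xi,v\rangle .$$
- **(G3)** Given a closed ball $Q$ in a chart and $\delta>0$, there is $\Lambda$ such that $z\mapsto d_x(z)-\Lambda|z|^2$ is concave on $Q$ whenever $d(x,Q)\ge\delta$.

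We also need a theorem of Itoh and Tanaka [IT01].

- **(G4)** The cut time $\tau_y$ is Lipschitz on the unit sphere of $T_yM$.

The *cut map* $\xi\mapsto\exp_y(\tau_y(\xi)\xi)$ is therefore Lipschitz. Its image is $\mathrm{Cut}(y)$, and its fibre over $x\in\mathrm{Cut}(y)$ is $A_y(x)$.

Finally, we use two tools from measure theory. Here $|E|$ denotes Lebesgue measure and $\mathcal H^t$ Hausdorff measure.

- **(M1)** For a convex function $f$ on an open convex set, $\mathrm{MA}(f)(E):=|\partial f(E)|$ defines a Borel measure, the *Monge–Ampère measure*. It has density $\det D^2f$ if $f$ is smooth. Locally uniform convergence of convex functions implies convergence of these measures against compactly supported continuous functions [Gut01, §§1.1–1.2].
- **(M2)** If $\phi:Y\to\mathbb R^n$ is Lipschitz on a metric space with $\mathcal H^{t+1}(Y)=0$, then $\mathcal H^1(\phi^{-1}(z))=0$ for $\mathcal H^t$-almost every $z$. This is a case of Eilenberg's inequality [Fed69, 2.10.25].

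### 1.3 Outline and Contributions

Our main result, Theorem 11, states that **$k_{2n}$ is universal on every closed Riemannian manifold of dimension $n$.**

**Polynomial distance kernels in Section 2.** We show that $k_m$ is universal exactly when $\mathcal P_m=\mathcal C(\mathcal X)$. Elementary examples then show that, for general metric spaces, the dimension does not control the degree.

**Universality on manifolds in Section 3.** The idea is to read a measure off the conical singularity of $d_x$ at $x$. The difficulty is that $d_x$ is also singular on $\mathrm{Cut}(x)$, and the two kinds of singularities can cancel, as they do on spheres. Starting from a non-zero $\mu\perp\mathcal P_{2n}$, we proceed in three steps.

1. We spend $n$ degrees on the determinant of the Hessian of $d_x$. This shows that, for $|\mu|$-almost every $y$, evaluation at $y$ agrees on $\mathcal P_n$ with a measure carried by $\mathrm{Cut}(y)$ (Proposition 5).
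2. Using the dimension of $\mu$, we choose $y$ so that the most singular part of this measure is carried by a set of zero length (Lemma 7).
3. We spend the remaining $n$ degrees to show that such a measure cannot exist (Proposition 10).

## 2 Polynomial Distance Kernels on a Compact Metric Space

### 2.1 The Closure of the RKHS

The following lemma is an instance of the feature criterion of [MXZ06].

**Lemma 2.** The closure in $\mathcal C(\mathcal X)$ of the RKHS $H_m$ of $k_m$ is $\mathcal P_m$.

*Proof.* For any measure $\mu$,
$$\Big\|\int k_m(\cdot,x)\,d\mu(x)\Big\|_{H_m}^2=\sum_{j=0}^ma_j\sum_{i_1,\dots,i_j}\Big(\int\varphi_{i_1}\cdots\varphi_{i_j}\,d\mu\Big)^2 .$$
The left side vanishes if and only if $\mu\perp H_m$. Since $(x_i)$ is dense and $\|d_z-d_{z'}\|_\infty\le d(z,z')$, the right side vanishes if and only if $\mu\perp\mathcal P_m$. We conclude by the Hahn–Banach theorem. ∎

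Universality of $k_m$ thus depends neither on $(x_i)$, nor on $q$, nor on $(a_j)$. We denote by $\deg(\mathcal X)\in\mathbb N\cup\{\infty\}$ the least $m$ for which it holds.

### 2.2 Obstructions to Truncation

The next examples use the familiar alternating measure on a cube.

**Proposition 3.**

1. A round sphere has degree at least $2$.
2. The product of $n$ unit circles, with the sum of their distances, has degree at least $2n$.
3. The metric graph formed by the edges of $[0,1]^m$ has degree at least $m$.
4. The Cantor set $\{0,1\}^{\mathbb N}$ with $d(x,x')=\sum_i3^{-i}|x_i-x_i'|$ has infinite degree.

*Proof.* 1) On the unit sphere, $d_z(a)+d_z(-a)=\pi$. Hence $\mu_0:=\delta_a+\delta_{-a}-\delta_b-\delta_{-b}$ annihilates $\mathcal P_1$, and it is non-zero for $b\ne\pm a$.

2) Expand a product of fewer than $2n$ distance functions. In each term, some coordinate occurs in at most one factor. Hence $\mu_0^{\otimes n}\perp\mathcal P_{2n-1}$.

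3) For a vertex $x\in\{0,1\}^m$ and any point $z$ of the graph, $d_z(x)=\sum_i|x_i-z_i|$ is affine in $x$. Hence $(\delta_1-\delta_0)^{\otimes m}\perp\mathcal P_{m-1}$.

4) The same argument applies to $\{0,1\}^m\times\{(0,0,\dots)\}$ for every $m$. ∎

## 3 Universal Polynomial Kernels on a Closed Manifold

We say that a measure $\nu$ on $M$ *represents* a point $y$ if
$$p(y)=\int p\,d\nu\qquad\text{for all }p\in\mathcal P_n .$$

### 3.1 Constructing Representing Measures on the Cut Locus

The Monge–Ampère measure of a Euclidean cone is a Dirac mass. We begin with a Riemannian version of this classical fact.

**Lemma 4.** There exist $C>0$ and continuous functions $T^\varepsilon:M^2\to\mathbb R$, defined for small $\varepsilon>0$, such that:

1. $T^\varepsilon(\cdot,z)\in\mathcal P_n$ for every $z$;
2. $\int|T^\varepsilon(x,z)|\,d\mathrm{vol}(z)\le C$ for every $x$ and $\varepsilon$;
3. $\int\psi(z)T^\varepsilon(x,z)\,d\mathrm{vol}(z)\to\psi(x)$ as $\varepsilon\to0$, whenever $\psi\in\mathcal C(M)$ has support disjoint from $\mathrm{Cut}(x)$.

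*Proof.* Take finitely many charts, each containing the closed Euclidean ball $\overline B_4$, and a partition of unity whose members $\chi$ are supported in the corresponding balls $B_1$. In one such chart, let $d_x^\varepsilon:=d_x*\rho_\varepsilon$, where $\rho_\varepsilon$ is a standard mollifier. Write
$$\nabla^2u=\Big(\partial_{ik}u-\sum_l\Gamma_{ik}^l\partial_lu\Big)_{i,k}$$
for the matrix of the Riemannian Hessian, and set $J_x^\varepsilon:=\det\nabla^2d_x^\varepsilon$. With $\omega_n:=|B_1|$, we define
$$T^\varepsilon(x,z):=\sum_{\text{charts}}\frac{\chi(z)\,J_x^\varepsilon(z)}{\omega_n\det g(z)} .$$
Each entry of $\nabla^2d_x^\varepsilon(z)$ belongs to $\mathcal P_1$ as a function of $x$, which gives 1). We now study $J_x^\varepsilon$ in three regions.

*Where $d_x$ is smooth.* Differentiating $|\nabla d_x|^2=1$ shows that $\nabla d_x$ lies in the kernel of the Hessian. Hence $\det\nabla^2d_x=0$, and $J_x^\varepsilon\to0$ locally uniformly outside $\mathrm{Cut}(x)\cup\{x\}$.

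*Near $x$.* Near the diagonal, $d(x,z)^2=(z-x)^\top G(x,z)(z-x)$ with $G$ smooth and $G(x,x)=g(x)$. So there is $\delta\in(0,1/2)$ such that, for $x\in\overline B_2$,
$$|D^kd_x(z)|\le C|z-x|^{1-k}\qquad(0<|z-x|\le2\delta,\ k=1,2,3).$$
For $2\varepsilon\le|z-x|\le\delta$, the matrices $\nabla^2d_x^\varepsilon$ and $\nabla^2d_x$ are thus $O(|z-x|^{-1})$ and differ by $O(\varepsilon|z-x|^{-2})$. The second one is singular, so $|J_x^\varepsilon(z)|\le C\varepsilon|z-x|^{-n-1}$. For $|z-x|\le2\varepsilon$, the Lipschitz bound on $d_x$ gives $|J_x^\varepsilon|\le C\varepsilon^{-n}$. Altogether,
$$\varepsilon^n|J_x^\varepsilon(x+\varepsilon w)|\le C(1+|w|)^{-n-1}\qquad(|\varepsilon w|\le\delta).\tag{1}$$

Since $\varepsilon^{-1}d_x(x+\varepsilon w)\to|w|_{g(x)}$ locally uniformly, we have
$$\varepsilon^nJ_x^\varepsilon(x+\varepsilon w)\to\det D^2\phi(w),\qquad\phi:=|\cdot|_{g(x)}*\rho_1 .$$
The convex function $\phi$ differs from $|\cdot|_{g(x)}$ by a bounded amount. Its gradient image therefore lies between the open and closed unit balls of the dual norm, and (M1) gives $\int\det D^2\phi=\omega_n\sqrt{\det g(x)}$. By (1) and dominated convergence, the measure $J_x^\varepsilon\,dz$ on $B(x,\delta)$ converges weakly to $\omega_n\sqrt{\det g(x)}\,\delta_x$. Together with the first region, this proves 3).

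*Away from $x$.* Cover $\overline B_1$ by finitely many balls $Q$ of radius $\delta/8$ centred in $\overline B_1$, and let $\varepsilon<\delta/8$. If $x\in4Q$, then (1) bounds $\int_Q|J_x^\varepsilon|$.

Otherwise, (G3) on $2Q$ gives $D^2d_x^\varepsilon\le2\Lambda I$ on $Q$. The difference $\nabla^2d_x^\varepsilon-D^2d_x^\varepsilon$ is uniformly bounded. For a large constant $\Lambda'$, the function $u:=\Lambda'|z|^2-d_x^\varepsilon$ thus has positive definite Hessian on $Q$, and
$$-D^2u\le\nabla^2d_x^\varepsilon\le D^2u .$$
Hence $\int_Q|J_x^\varepsilon|\le\int_Q\det D^2u=|\nabla u(Q)|\le C$, which proves 2). ∎

**Proposition 5.** Let $\mu\perp\mathcal P_{2n}$ be concentrated on a Borel set $Y$. Then $|\mu|$-almost every $y$ is represented by a measure concentrated on $Y\cap\mathrm{Cut}(y)$.

*Proof.* By Lemma 4, the measures $T^\varepsilon(x,z)\,d\mu(x)\,d\mathrm{vol}(z)$ on $M^2$ have bounded total variation. Let $\pi$ be a weak-\* limit along a sequence $\varepsilon\to0$. For $p\in\mathcal P_n$ we have $p\,T^\varepsilon(\cdot,z)\in\mathcal P_{2n}$, so
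$$\int p(x)\psi(z)\,d\pi(x,z)=0\qquad(p\in\mathcal P_n,\ \psi\in\mathcal C(M)).\tag{2}$$

By item 2) of the lemma and lower semicontinuity, $\int f(x)\,d|\pi|\le C\int f\,d|\mu|$ for continuous $f\ge0$. Thus $\pi$ is concentrated on $Y\times M$. By item 3) and dominated convergence, $\int\Psi\,d\pi=\int\Psi(x,x)\,d\mu(x)$ for every continuous $\Psi$ with support disjoint from $\mathrm{Cut}$. Therefore
$$\pi=(\mathrm{id},\mathrm{id})_\#\mu+\pi',\qquad\pi'\text{ concentrated on }\mathrm{Cut}\cap(Y\times M).$$

Let $\lambda$ be the sum of $|\mu|$ and of the second marginal of $|\pi'|$. Write $\mu=a\lambda$ and disintegrate $\pi'=\int\pi'_y\otimes\delta_y\,d\lambda(y)$. For $\lambda$-almost every $y$, the finite measure $\pi_y'$ is concentrated on $Y\cap\mathrm{Cut}(y)$. Applying (2) to a countable dense subset of $\mathcal P_n$, we obtain for $\lambda$-almost every $y$
$$a(y)p(y)+\int p\,d\pi'_y=0\qquad\text{for all }p\in\mathcal P_n .$$
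For $|\mu|$-almost every $y$ we have $a(y)\ne0$, and $-\pi_y'/a(y)$ represents $y$. ∎

### 3.2 Vertices of the Distance Functions

**Definition 6.** We denote by $V(y)$ the set of points $x\ne y$ such that $A_y(x)$ lies in no affine hyperplane of $T_yM$. We then say that $d_x$ has a *vertex* at $y$.

We show that vertices depend on $x$ in a countably Lipschitz way. The argument is a parametrised version of the usual one for singular sets of convex functions [AAC92].

**Lemma 7.** Let $t\in\mathbb N$ and $Y\subset M$ with $\mathcal H^{t+1}(Y)=0$. Then $\mathcal H^1(Y\cap V(y))=0$ for $\mathcal H^t$-almost every $y\in M$.

*Proof.* Fix a finite atlas, and let $x\in V(y)$. By (G3), there are an open rational ball $Q\ni y$, relatively compact in one of the charts, and an integer $\Lambda$ such that $d_x-\Lambda|\cdot|^2$ is concave on $Q$. By (G2), its superdifferential at $y$ contains $-g(y)\xi-2\Lambda y$ for every $\xi\in A_y(x)$. This convex set therefore contains a closed ball with rational centre $\zeta$ and rational radius $\theta>0$. Setting $U_x:=d_x-\Lambda|\cdot|^2-\langle\zeta,\cdot\rangle$, we get
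$$U_x(z)\le U_x(y)-\theta|z-y|\qquad(z\in Q).$$

Suppose that two pairs $(x,y)$ and $(x',y')$ share the same data $(Q,\Lambda,\zeta,\theta)$. Adding their inequalities gives
$$2\theta|y-y'|\le d_x(y)-d_{x'}(y)+d_{x'}(y')-d_x(y')\le2\,d(x,x').$$
Hence $\{(x,y):x\in V(y)\}$ is covered by the graphs of countably many Lipschitz maps $x\mapsto y$, defined on subsets of $M$. We apply (M2) to their restrictions to $Y$. ∎

### 3.3 Separating a Point from its Cut Locus

We fix $y\in M$ and write $A(x):=A_y(x)$. Until Proposition 10, we assume that $\mathrm{Cut}(y)$ is not a single point. In particular, $n\ge2$.

**A set of good directions.** Call a unit vector of $T_yM$ *free* if its fibre under the cut map has zero spherical measure. Only countably many fibres have positive measure. By (G4), the cut map is Lipschitz, so its differential vanishes almost everywhere on each fibre. If almost no vector were free, the cut map would be constant on the connected sphere, which we have excluded. Free vectors therefore form a set of positive measure.

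Identify $T_yM$ isometrically with $\mathbb R^n$ so that $e_n$ is a density point of this set. Let $\Omega:=(-1,1)^{n-1}$, let $v(s):=(s,1)$, and let $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ forget the last coordinate. We fix a compact set $E\subset\Omega$ with $|E|>0$ such that $v(s)/|v(s)|$ is free for every $s\in E$.

**Rescaled distance functions.** For $x\in M$ and $|v|<2\sqrt n$, define
$$F_{x,r}(v):=\frac{d_x(y)-d_x(\exp_y rv)}{r}+\Lambda r|v|^2 .$$
By (G3) in normal coordinates, we may choose $\Lambda$ so that, for all small $r$ and all $x\in\mathrm{Cut}(y)$, these functions are convex with a common Lipschitz constant. By (G2), for each such $x$ they converge uniformly as $r\to0$ to
$$h_x(v):=\max_{\xi\in A(x)}\langle\xi,v\rangle .$$
For $s\in[-2,2]^{n-1}$, we set
$$f_{x,r}(s):=F_{x,r}(v(s)),\qquad w_{x,r}(s):=F_{x,r}(v(s))+F_{x,r}(-v(s)).$$
Both belong to $\mathcal P_1$ as functions of $x\in M$.

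For $x\in\mathrm{Cut}(y)$, let $\sigma_{x,r}:=\mathrm{MA}(f_{x,r})$, and let $N_{x,r}\subset\Omega$ be the set where $f_{x,r}$ is not differentiable. Convexity, the Lipschitz bound and $F_{x,r}(0)=0$ give
$$0\le w_{x,r}\le C,\qquad\sigma_{x,r}(\Omega)\le C\qquad(x\in\mathrm{Cut}(y)).\tag{3}$$

The next lemma shows that, as $r\to0$, the measure $w_{x,r}\sigma_{x,r}$ survives on $E$ only if $x\in V(y)$, and then only on $N_{x,r}$.

**Lemma 8.** Let $x\in\mathrm{Cut}(y)$. As $r\to0$:

1. $\sigma_{x,r}(E\setminus N_{x,r})\to0$;
2. if $x\notin V(y)$, then $\int_Ew_{x,r}\,d\sigma_{x,r}\to0$.

*Proof.* **Proof of 1).** Consider the compact set
$$A':=\{\xi\in A(x):\langle\xi,v(s)\rangle=h_x(v(s))\text{ for some }s\in E\}.$$
We first check that $A'$ has zero spherical measure. This is clear if $A(x)$ has. Otherwise, take $\xi\in A'$, a corresponding $s\in E$, and $u:=v(s)/|v(s)|$. Since $u$ is free, $u\notin A(x)$, and so $\xi\ne u$. The open cap of unit vectors $\zeta$ with $\langle\zeta,u\rangle>\langle\xi,u\rangle$ is then non-empty, misses $A(x)$, and has $\xi$ on its boundary. Thus no point of $A'$ is a density point of $A(x)$, and $A'$ is null. In both cases, $|\Pi(A')|=0$.

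We have $\sigma_{x,r}(E\setminus N_{x,r})=|\nabla f_{x,r}(E\setminus N_{x,r})|$. It is enough to show that this gradient image eventually lies in any given neighbourhood of the compact null set $\Pi(A')$.

Let $r_i\to0$ and $s_i\in E\setminus N_{x,r_i}$. Put $v_i:=v(s_i)$ and $z_i:=\exp_y(r_iv_i)$, and choose $\xi_i\in A_{z_i}(x)$. Along a subsequence, $s_i\to s\in E$ and $\xi_i\to\xi\in A(x)$. By (G2), the vector
$$\zeta_i:=(D\exp_y)_{r_iv_i}^*\,\xi_i+2\Lambda r_iv_i$$
is a subgradient of $F_{x,r_i}$ at $v_i$, and $\zeta_i\to\xi$. Hence $\nabla f_{x,r_i}(s_i)=\Pi\zeta_i\to\Pi\xi$. The subgradient inequality at the origin reads $\langle\zeta_i,v_i\rangle\ge F_{x,r_i}(v_i)$. In the limit, $\langle\xi,v(s)\rangle\ge h_x(v(s))$, so $\xi\in A'$ as required.

**Proof of 2).** Let $K$ be the convex hull of $A(x)$, which has dimension at most $n-1$. The functions $f_{x,r}$ and $w_{x,r}$ converge uniformly to
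$$f(s):=h_x(v(s)),\qquad w(s):=h_x(v(s))+h_x(-v(s))\ge0 .$$
By (M1) and the compactness of $E$,
$$\limsup_{r\to0}\int_Ew_{x,r}\,d\sigma_{x,r}\le\int_Ew\,d\mathrm{MA}(f).$$
The set $\partial f(s)$ is the image under $\Pi$ of the face of $K$ on which $\langle\cdot,v(s)\rangle$ is maximal. If $w(s)>0$, this linear form is not constant on $K$, so the face lies in the relative boundary of $K$. That boundary has dimension at most $n-2$, and its projection is null in $\mathbb R^{n-1}$. Hence $\mathrm{MA}(f)(\{w>0\})=0$. ∎

Each $N_{x,r}$ is null, but these sets may sweep out an open set as $x$ varies. This cannot happen when $x$ ranges over a set of zero length.

**Lemma 9.** Let $S\subset\mathrm{Cut}(y)$ with $\mathcal H^1(S)=0$. For each small $r$, the set $\bigcup_{x\in S}N_{x,r}$ is Lebesgue null.

*Proof.* For $\varepsilon\in(0,1)$, put
$$\Delta_\varepsilon f(s):=\sum_{k=1}^{n-1}\big(f(s+\varepsilon e_k)+f(s-\varepsilon e_k)-2f(s)\big).$$
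For $x,x'\in\mathrm{Cut}(y)$, we have
$$\Delta_\varepsilon f_{x,r}\ge0,\qquad\int_\Omega\Delta_\varepsilon f_{x,r}\le C\varepsilon^2,\qquad|\Delta_\varepsilon f_{x,r}-\Delta_\varepsilon f_{x',r}|\le\frac{8n}{r}\,d(x,x').\tag{4}$$
The first bound is convexity. For the second, the integral of each summand telescopes to first differences of size $O(\varepsilon)$ on two slabs of width $\varepsilon$. The third follows from $|f_{x,r}-f_{x',r}|\le2d(x,x')/r$.

A convex function is differentiable wherever all its partial derivatives exist. Hence, if $s\in N_{x,r}$, there is a rational $\theta>0$ such that $\Delta_\varepsilon f_{x,r}(s)\ge\theta\varepsilon$ for all $\varepsilon\in(0,1)$. Let $Z^\theta$ be the set of $s\in\Omega$ for which this holds with some $x\in S$. It suffices to show that each $Z^\theta$ is null.

Cover $S$ by balls $B(b_i,\delta_i)$ with $b_i\in S$, $\delta_i>0$ and $\sum_i\delta_i\le\eta$. For small $\eta$, the numbers $\varepsilon_i:=16n\delta_i/(\theta r)$ are less than $1$. The third bound in (4) gives
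$$Z^\theta\subset\bigcup_i\{s\in\Omega:\Delta_{\varepsilon_i}f_{b_i,r}(s)\ge\theta\varepsilon_i/2\}.$$
By Markov's inequality, this union has measure at most $\sum_i2C\varepsilon_i/\theta\le32nC\eta/(\theta^2r)$. We let $\eta\to0$. ∎

**Proposition 10.** Let $y$ be any point of $M$, and let $Y$ be a Borel set with $\mathcal H^1(Y\cap V(y))=0$. Then no measure concentrated on $Y\cap\mathrm{Cut}(y)$ represents $y$.

*Proof.* Suppose that $\nu$ is such a measure. If $\mathrm{Cut}(y)=\{c\}$, then $\int d_c\,d\nu=0\neq d_c(y)$, which is a contradiction. We may therefore use the objects constructed above.

For $\psi\in\mathcal C_c(\Omega)$ and a mollifier $\rho_\varepsilon$ on $\mathbb R^{n-1}$, consider
$$p(x):=\int_\Omega\psi\;w_{x,r}\,\det D^2(f_{x,r}*\rho_\varepsilon)\,ds .$$
The determinant has size $n-1$, so $p\in\mathcal P_n$ and $p(y)=\int p\,d\nu$. Since $F_{y,r}(v)=-|v|+\Lambda r|v|^2$, the function $f_{y,r}$ is smooth. We let $\varepsilon\to0$, using (M1) and dominated convergence, and obtain
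$$\int_\Omega\psi\,w_{y,r}\det D^2f_{y,r}\,ds=\int\Big(\int_\Omega\psi\,w_{x,r}\,d\sigma_{x,r}\Big)d\nu(x).\tag{5}$$
By (3) and the monotone class theorem, the inner integral is measurable in $x$ and (5) holds for every bounded Borel function $\psi$.

Lemma 9 provides a null Borel set $Z_r$ containing $N_{x,r}$ for all $x\in Y\cap V(y)\cap\mathrm{Cut}(y)$. We take $\psi:=\mathbf 1_{E\setminus Z_r}$ in (5), and let $r\to0$ along a sequence.

Removing $Z_r$ does not affect the left side. Since $\det D^2\sqrt{1+|s|^2}=(1+|s|^2)^{-(n+1)/2}$, this side tends to
$$2(-1)^n\int_E(1+|s|^2)^{-n/2}\,ds\ne0 .$$

On the right side, the inner integral is uniformly bounded by (3). Let $x\in Y\cap\mathrm{Cut}(y)$. If $x\in V(y)$, the inner integral is at most $C\sigma_{x,r}(E\setminus N_{x,r})$. If $x\notin V(y)$, it is at most $\int_Ew_{x,r}\,d\sigma_{x,r}$. In both cases it tends to $0$ by Lemma 8. By dominated convergence, the right side of (5) tends to $0$, which is a contradiction. ∎

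### 3.4 Showing that $k_{2n}$ is Universal

**Theorem 11.** Let $M$ be a closed Riemannian manifold of dimension $n$. The products of at most $2n$ distance functions span a dense subspace of $\mathcal C(M)$. Consequently, every polynomial distance kernel of degree at least $2n$ is universal on $M$, and in particular so is
$$(x,x')\longmapsto\big(1+\langle\varphi(x),\varphi(x')\rangle\big)^{2n}.$$

*Proof.* Suppose that $\mu\perp\mathcal P_{2n}$ and $\mu\ne0$. Let $t\ge0$ be the least integer such that $\mu$ is concentrated on a Borel set $Y$ with $\mathcal H^{t+1}(Y)=0$. It exists because $\mathcal H^{n+1}(M)=0$.

The measure $\mu$ is not concentrated on any $\mathcal H^t$-null Borel set. For $t\ge1$ this follows from minimality, and for $t=0$ such a set is empty.

By Lemma 7, we have $\mathcal H^1(Y\cap V(y))=0$ for all $y$ outside an $\mathcal H^t$-null Borel set, hence for all $y$ in a set of positive $|\mu|$-measure. By Proposition 5, one of these points $y$ is represented by a measure concentrated on $Y\cap\mathrm{Cut}(y)$. This contradicts Proposition 10.

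Thus $\mathcal P_{2n}=\mathcal C(M)$ by the Hahn–Banach theorem, and Lemma 2 gives the statement on kernels. ∎

We record a consequence for measures, and another for the discretised kernels of [Tan25], in which both sums can now be finite.

**Corollary 12.** Let $M$ be as in Theorem 11.

1. The law of a random point $X\in M$ is determined by the moments $\mathbb E[d(X,z_1)\cdots d(X,z_j)]$, for $j\le2n$ and $z_1,\dots,z_j\in M$.
2. For $f\in\mathcal C(M)$ and $\varepsilon>0$, there is $C_{f,\varepsilon}$ with the following property. If the balls of radius $\eta$ centred at $y_1,\dots,y_J$ cover $M$, then the RKHS of
$$\hat k(x,x'):=\Big(1+\frac1J\sum_{j=1}^Jd(x,y_j)\,d(x',y_j)\Big)^{2n}$$
contains a function $\hat h$ with $\|f-\hat h\|_\infty\le\varepsilon+C_{f,\varepsilon}\,\eta$.

*Proof.* 1) The difference of two laws with the same moments annihilates $\mathcal P_{2n}$.

2) Choose a polynomial of degree at most $2n$ in finitely many functions $d_z$ which is within $\varepsilon$ of $f$. Replacing each $z$ by a nearest centre changes each $d_z$ by at most $\eta$, and hence the polynomial by at most $C_{f,\varepsilon}\eta$. The result lies in the RKHS of $\hat k$, which consists of all polynomials of degree at most $2n$ in $d_{y_1},\dots,d_{y_J}$. ∎

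The degree in Corollary 12 does not grow as $\varepsilon$ and $\eta$ decrease. Our proof is by duality, however, and gives no estimate of $C_{f,\varepsilon}$.

**On the value $2n$.** By Proposition 3 and Theorem 11, the circle has degree exactly $2$. The product of $n$ unit circles with the sum distance then has degree exactly $2n$. Indeed, if $z'$ is obtained from $z$ by replacing its $i$-th coordinate with the antipode, then $d_z(x)-d_{z'}(x)=2d(x_i,z_i)-\pi$. So $\mathcal P_{2n}$ contains every product $f_1(x_1)\cdots f_n(x_n)$ of continuous functions, and Proposition 3 gives the matching lower bound. This torus is not Riemannian when $n\ge2$. In those dimensions, the largest degree of a closed Riemannian $n$-manifold lies between $2$ and $2n$, and we do not know its exact value.
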